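\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lyap}{Lyap}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\bf Minimax-Optimal Covariance Estimators for the ROOT-SGD Algorithm, With and Without the Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ROOT-SGD is an online first-order algorithm whose last iterate is asymptotically normal. Luo, Huo and Mei estimated its limiting covariance at the rate $1/\sqrt t$ from $t$ samples. Their estimator needs stochastic Hessians and $O(p^4)$ operations per step in dimension $p$, and their Frobenius error bound for linear regression is $p^{5/2}/\sqrt t$. We show that the Hessian is unnecessary. Under the same regularity conditions, an estimator that sees only the iterates converges at the rate $1/\sqrt t$ and costs $O(p^2)$ per step. We also determine the optimal dependence on $p$ and on the step size $\eta$. For well-conditioned problems and large $t$, the minimax Frobenius error is of order $p/\sqrt{\eta t}$ given the iterates, $p^{3/2}/\sqrt t$ given two gradients per sample, and $p/\sqrt t$ given stochastic Hessians. Each rate is attained online without logarithmic loss. The Hessian-free estimators solve the Lyapunov equation of the algorithm for the Hessian rather than for the covariance.
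\end{abstract}

\section{Introduction}

Many statistical parameters are defined as minimizers of a population risk,
\[
\theta^*=\arg\min_{\theta\in\mathbb R^p}F(\theta),\qquad F(\theta)=\E_{x\sim P}f(\theta;x).
\]
In \textit{online learning}, independent samples $x_1,x_2,\dots$ from $P$ are processed one at a time and then discarded. The standard method is stochastic gradient descent (SGD) \citep{rm}, often with averaged iterates (ASGD) \citep{pj}. The ROOT-SGD algorithm of \citet{root} is a variance-reduced alternative. It runs with a constant step size $\eta$, and its last iterate satisfies $\sqrt t(\theta_t-\theta^*)\stackrel d\to\mathcal N(0,\Sigma)$. Wald intervals and tests require an estimate of $\Sigma$.

\citet{lhm} gave the first such estimate. Their Theorem 1 shows that a plug-in estimator has expected Frobenius error $O(1/\sqrt t)$. This estimator uses stochastic Hessians and inverts a $p^2\times p^2$ matrix. Their Hessian-free alternative has no convergence rate.

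We construct three estimators that need only $p\times p$ matrices. The first uses the iterates alone and keeps the rate $1/\sqrt t$. The second also uses the two gradients that ROOT-SGD computes at each step, and is more accurate when $\eta$ is small. The third uses stochastic Hessians and has the best dependence on $p$. Table~\ref{tab} lists the rates. Theorem~\ref{thm:lower} shows that none of them can be improved with the same information.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\hline
Result & Information & Frobenius error & Cost per step\\\hline
\citet{lhm} & Hessians & $p^{5/2}/\sqrt t$ & $O(p^4)$\\
Theorem \ref{thm:it} & iterates only & $p/\sqrt{\eta t}$ & $O(p^2)$\\
Theorem \ref{thm:ref}(a) & two gradients per sample & $p^{3/2}/\sqrt t$ & $O(p^2)$\\
Theorem \ref{thm:ref}(b) & Hessians & $p/\sqrt t$ & $O(p^2)$\\\hline
\end{tabular}
\caption{Leading error terms for well-conditioned problems such as Gaussian linear regression. In that model the first row requires $\eta=O(p^{-2})$, and the others allow $\eta$ of order $1/p$.}\label{tab}
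\end{table}

\subsection{Existing Covariance Estimators}

Earlier estimators can be grouped by the information they use.

\textit{Plug-in} estimators average stochastic Hessians. For ASGD with step sizes proportional to $i^{-\alpha}$, $\alpha\in(1/2,1)$, \citet{chen} obtain the rate $t^{-\alpha/2}$. The estimator of \citet{lhm} is the analogue for ROOT-SGD.

\textit{Hessian-free} estimators for ASGD include batch means \citep{chen,zhu} and a bias-reduced version with rate $t^{-(1-\alpha)/2}\sqrt{\log t}$ \citep{wei}. The closest work to ours in method is \citet{nh}. They estimate the Hessian by regressing SGD increments on the iterates, and show that $t^{-(1-\alpha)/2}$ is the minimax rate from one SGD trajectory. \citet{bns} give a finite-sample scalar version of the lower bound. Thus the rate from an ASGD trajectory is always slower than $t^{-1/4}$. Recursive estimators also exist for constant-step SGD \citep{llrw}, but its average is in general biased for $\theta^*$ \citep{ddb}. Curvature can also be obtained from additional finite-difference queries \citep{lklc}. Our Hessian-free estimators make no additional queries.

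\textit{Random scaling} \citep{lee} is the Hessian-free method that \citet{lhm} adapt to ROOT-SGD. Their scaling matrix $V_t$ satisfies $w^TV_tw\stackrel d\to w^T\Sigma w\int_0^1(W_r-rW_1)^2dr$, where $W$ is a Wiener process. This gives valid intervals. Since the limit is random, however, no fixed multiple of $V_t$ converges in probability to $\Sigma\ne0$. We know of no earlier consistent estimator of $\Sigma$ from the ROOT-SGD iterates.

We borrow several ideas. The comparison of ROOT-SGD with a linear Markov chain is due to \citet{root}. That chain is a random coefficient autoregression \citep{nq}, and estimating a long-run variance through a fitted autoregression is classical \citep{berk}. Identity \eqref{eq:key} below is a stationarity relation of the kind studied for SGD by \citet{yaida}.

\subsection{Overview of the ROOT-SGD Algorithm}

Fix $\theta_0$, a step size $\eta$ and a burn-in length $B$. Set $v_1=\nabla f(\theta_0;x_1)$ and
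\[
v_i=\nabla f(\theta_{i-1};x_i)+\frac{i-1}{i}\big(v_{i-1}-\nabla f(\theta_{i-2};x_i)\big),\qquad
\theta_i=\begin{cases}\theta_0,&i<B,\\ \theta_{i-1}-\eta v_i,&i\ge B.\end{cases}
\]
Write $g=\nabla f(\theta^*;x)$ and $H=\nabla^2f(\theta^*;x)$, with a subscript $i$ when $x=x_i$. Let $A=\nabla^2F(\theta^*)$, $\Xi=H-A$ and $S=\E gg^T$. The limiting covariance found by \citet{root} is
\begin{equation}\label{eq:Sigma}
\Sigma=A^{-1}(S+\E[\Xi\Lambda\Xi])A^{-1},\qquad\text{where}\quad A\Lambda+\Lambda A-\eta\E[H\Lambda H]=\eta S.
\end{equation}
Put $G=\Lambda/\eta$ and $D=S+\eta\E[HGH]$. Then \eqref{eq:Sigma} becomes
\begin{equation}\label{eq:key}
AG+GA=D,\qquad \Sigma=\Psi(A,G):=A^{-1}G+GA^{-1}-\eta G.
\end{equation}

We work with the rescaled increments
\[
u_i=iv_i=\frac i\eta(\theta_{i-1}-\theta_i),\qquad i\ge B,
\]
which are functions of the iterates. Let $\bar H_i=\int_0^1\nabla^2f(s\theta_{i-1}+(1-s)\theta_{i-2};x_i)\,ds$. Multiplying the update of $v_i$ by $i$ gives $u_B=\sum_{j\le B}\nabla f(\theta_0;x_j)$ and
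\begin{equation}\label{eq:u}
u_i=(I-\eta\bar H_i)u_{i-1}+\nabla f(\theta_{i-1};x_i),\qquad i>B.
\end{equation}

\subsection{The Increments of ROOT-SGD in an Example}

Take $p=1$ and $f(\theta;x)=A\theta^2/2-x\theta$. Then \eqref{eq:u} reads
\[
u_i=(1-\eta A)u_{i-1}+g_i+A(\theta_{i-1}-\theta^*).
\]
The last term tends to zero, leaving an autoregression whose coefficient does not change with time. Each new increment therefore carries a fixed amount of information about $A$, although the iterates converge. In the stationary autoregression, $\eta\E u_i^2=G$ and $\E(u_i-u_{i-1})^2=D$. So $A=D/(2G)$ is a ratio of two observable second moments. Our first estimator is the matrix version of this ratio.

\medskip\noindent\textbf{Notations and Paper Organization.}
We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Scalar functions act on symmetric matrices through their eigenvalues. For a sequence $z_i$, let $\Delta z_i=z_i-z_{i-1}$ and
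\[
\av{z_i}=\sum_{i=B+1}^t\pi_iz_i,\qquad \pi_i=i^2\Big/\sum_{j=B+1}^tj^2.
\]
Section~\ref{sec:it} treats the estimator based on the iterates. Section~\ref{sec:ref} treats the other two estimators, Section~\ref{sec:low} gives the lower bounds, and Section~\ref{sec:disc} concludes. The proofs are in the appendices.

\section{An Estimator from the Iterates and Its Convergence}\label{sec:it}

We first define the estimator and then bound its error.

\subsection{A Lyapunov Estimator with Thresholding}

Let $M\succeq0$ have eigenvalues $\mu_j$, and let $N$ be symmetric. In an orthonormal eigenbasis of $M$, define
\[
\Lyap(M,N)_{jl}=N_{jl}/(\mu_j+\mu_l),
\]
with the value $0$ when $\mu_j+\mu_l=0$. For $M\succ0$ this is the unique solution $X$ of $MX+XM=N$.

\paragraph{Moment Step.} Compute
\[
\widehat G_t=\eta\av{u_{i-1}u_{i-1}^T},\qquad \widehat D_t=\av{\Delta u_i\Delta u_i^T}.
\]
The increasing weights discount the early iterations.

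\paragraph{Inversion and Thresholding Step.} Let $\gamma$ be the strong convexity constant used to choose $B$, and let $\tau(x)=\max(|x|,\gamma)$. Define
\[
\widetilde A_t=\tau\big(\Lyap(\widehat G_t,\widehat D_t)\big),\qquad
\widehat\Sigma_t=\Psi(\widetilde A_t,\widehat G_t).
\]
The two running sums take $O(p^2)$ memory and $O(p^2)$ operations per step, and $t$ need not be known in advance. Evaluating $\widehat\Sigma_t$ takes $O(p^3)$ operations, against $O(p^6)$ for the plug-in estimator. Any of our estimators may be projected onto the positive semidefinite cone, which cannot increase its Frobenius error.

\subsection{Convergence of the Lyapunov Estimator}

We use the following conditions.

\begin{assumption}\label{a1}
$F$ is twice continuously differentiable, and $\gamma I\preceq\nabla^2F(\theta)\preceq L_1I$ for all $\theta$, where $\gamma>0$.
\end{assumption}

\begin{assumption}\label{a2}
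$f(\cdot;x)$ is twice continuously differentiable. The noise $\delta(\theta;x)=\nabla f(\theta;x)-\nabla F(\theta)$ has mean zero, and $\E\|\delta(\theta;x)-\delta(\theta';x)\|^2\le L_2^2\|\theta-\theta'\|^2$ for all $\theta,\theta'$.
\end{assumption}

\begin{assumption}\label{a3}
There is $K\ge1$ such that, for all $\theta$ and all unit vectors $w,w'$,
\begin{gather*}
\E(w^Tg)^4\le K,\qquad \E(w^THw')^4\le K,\qquad \E(w^T\nabla^2f(\theta;x)w')^2\le K,\\
\E\big(w^T[\nabla^2f(\theta;x)-H]w'\big)^2\le K\|\theta-\theta^*\|^2.
\end{gather*}
\end{assumption}

Let $L_H^4=\sup_{\|w\|=1}\E\|Hw\|^4$. We run ROOT-SGD with
\begin{equation}\label{eq:step}
\eta\le\frac1{20}\min\Big(\frac\gamma{L_2^2},\frac1{L_1},\frac{\gamma^{1/3}}{L_H^{4/3}}\Big),\qquad B\ge\frac{24}{\gamma\eta}.
\end{equation}
Up to absolute constants, this is the range in the central limit theorem of \citet{root}. We enlarge $K$, if necessary, so that
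\begin{equation}\label{eq:K}
\max(1/\gamma,\ L_1,\ \eta p,\ \eta B)\le K.
\end{equation}
\emph{Throughout, $\lesssim$ and $C$ denote bounds with constants that depend only on $K$.}

\begin{remark}
Every problem covered by Theorem 1 of \citet{lhm} has a finite $K$. (Twice differentiable losses are implicit there.) Their Assumption 4 gives the first, second and fourth bounds in Assumption~\ref{a3}, and the third holds with $L_1^2+L_2^2$. We use directional moments because $K$ is then free of $p$ in standard regression models, for all step sizes up to order $1/p$; see Appendix~\ref{app:ex}.
\end{remark}

Let $\lambda$ be the smallest nonzero eigenvalue of $G$, with $\lambda=\infty$ if $G=0$. Let
\[
t_0=\max\big\{2B,\ \|\nabla F(\theta_0)\|^2/(p\eta^2)\big\}.
\]

\begin{theorem}[Parametric rate from the iterates]\label{thm:it}
Under Assumptions \ref{a1}--\ref{a3}, \eqref{eq:step} and \eqref{eq:K}, for every $t\ge t_0$,
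\[
\E\|\widehat\Sigma_t-\Sigma\|_F\lesssim\Big(1+\frac1\lambda\Big)\frac p{\sqrt{\eta t}}.
\]
The matrix $S$ may be singular. In all cases $\lambda\ge\lambda_{\min}(S)/(2L_1)$.
\end{theorem}

\begin{remark}
For a fixed problem and step size the error is $O(1/\sqrt t)$. For linear regression with standard Gaussian design and noise, \citet{lhm} obtain $p^{5/2}/\sqrt t$ using Hessians, under an extra condition that forces $\eta=O(p^{-2})$. Without Hessians, Theorem~\ref{thm:it} gives $p^2/\sqrt t$ for $\eta\asymp p^{-2}$ and $p^{3/2}/\sqrt t$ for $\eta\asymp p^{-1}$.
\end{remark}

The theorem yields Wald intervals computed from the iterates alone. Both results are proved in Appendix~\ref{app:it}.

\begin{corollary}[Hessian-free confidence interval]\label{cor}
Fix a problem, $\eta$ and $B$ as in Theorem~\ref{thm:it}, and let $w^T\Sigma w>0$. If $z$ is the $1-q/2$ quantile of $\mathcal N(0,1)$, then
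\[
\mathbb P\big(t\,(w^T(\theta_t-\theta^*))^2\le z^2\,w^T\widehat\Sigma_tw\big)\to1-q.
\]
\end{corollary}

\section{Two Refined Estimators and Their Convergence}\label{sec:ref}

The factor $\eta^{-1/2}$ in Theorem~\ref{thm:it} comes from $\widehat G_t$. If $A$ is estimated in another way, we can solve \eqref{eq:key} for $G$ using the more accurate matrix $\widehat D_t$.

\subsection{Estimators from Gradients and from Hessians}

The two gradients computed at step $i$ give the Hessian-vector product
\[
d_i:=\frac{i-1}\eta\big[\nabla f(\theta_{i-2};x_i)-\nabla f(\theta_{i-1};x_i)\big]=\bar H_iu_{i-1}.
\]
Let $J_i$ be either $\nabla^2f(\theta_{i-1};x_i)$ or $\bar H_i$. Define
\[
\widetilde A^{\rm gr}_t=\tau\Big(\Lyap\big(\widehat G_t,\ \eta\av{d_iu_{i-1}^T+u_{i-1}d_i^T}\big)\Big),\qquad
\widetilde A^{\rm he}_t=\tau(\av{J_i}),
\]
and, for $\bullet\in\{{\rm gr},{\rm he}\}$,
\[
\widehat\Sigma^\bullet_t=\Psi\big(\widetilde A^\bullet_t,\ \Lyap(\widetilde A^\bullet_t,\widehat D_t)\big).
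\]
Apart from evaluating $J_i$, the costs have the same order as for $\widehat\Sigma_t$. No Kronecker product is needed, because $\widehat D_t$ already accounts for the term $\eta\E[HGH]$.

\subsection{Convergence of the Refined Estimators}

\begin{theorem}\label{thm:ref}
Under the conditions of Theorem~\ref{thm:it}, the following hold for every $t\ge t_0$.
\begin{enumerate}
\item[(a)] If $S\succeq I/K$, then $\displaystyle\E\|\widehat\Sigma^{\rm gr}_t-\Sigma\|_F\lesssim\frac{p^{3/2}}{\sqrt t}+\frac{p^2}{\eta t}$.
\item[(b)] For any $S$, $\displaystyle\E\|\widehat\Sigma^{\rm he}_t-\Sigma\|_F\lesssim\frac p{\sqrt t}+\frac{p^2}t$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:ref}.

\begin{remark}
For linear regression and $t\ge p^2$, part (b) improves the bound of \citet{lhm} by the factor $p^{3/2}$. In this model it can also be used without evaluating a Hessian. The matrix $\bar H_i$ has rank one, so $\bar H_i=d_id_i^T/(u_{i-1}^Td_i)$ whenever $d_i\ne0$. With nondegenerate Gaussian design and noise, $u_{i-1}\neq0$ and hence $d_i\ne0$ almost surely.
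\end{remark}

\section{Lower Bounds and Optimality of the Estimators}\label{sec:low}

We use three families of problems, each indexed by
\[
\mathcal A=\{A=A^T:\|A-I\|_F\le1/2\}.
\]
Let $n_p=p(p+1)/2$. Let $T_1,\dots,T_{n_p}$ be the orthonormal basis of symmetric matrices formed by the $e_je_j^T$ and the $(e_je_l^T+e_le_j^T)/\sqrt2$, $j<l$.
\begin{enumerate}
\item[(I)] $f(\theta;x)=\frac12\theta^TH\theta+g^T\theta$ with $x=(H,g)$, $H=A$ and $g\sim\mathcal N(0,I)$.
\item[(II)] The same, but with $H=A+\sum_\nu\epsilon_\nu T_\nu$, where the $\epsilon_\nu$ are i.i.d.\ $\mathcal N(0,1)$ and independent of $g$.
\item[(III)] Linear regression, $f(\theta;x)=\frac12(a^T\theta-b)^2$, with independent $a\sim\mathcal N(0,A)$ and $b\sim\mathcal N(0,1)$.
\end{enumerate}
In each family $\theta^*=0$. We take $\theta_0=0$, $\gamma=1/2$ and $B=\lceil48/\eta\rceil$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,c,K>0$ with the following property. For all $p\ge1$ and $\eta\le c_0/p$, the three families satisfy the conditions of Theorem~\ref{thm:it} with $S\succeq I/2$. For $t\ge2B$, the risk $\sup_{A\in\mathcal A}\E\|\widehat\Sigma-\Sigma\|_F$ is at least
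\begin{enumerate}
\item[(a)] $c\min(1,p/\sqrt{\eta t})$ in family (I), for every estimator based on $\theta_0,\dots,\theta_t$;
\item[(b)] $c\min(1,p^{3/2}/\sqrt{kt})$ in family (II), for every procedure that accesses each of $t$ samples through at most $k$ gradient evaluations at adaptively chosen points;
\item[(c)] $c\min(1,p/\sqrt t)$ in family (III), for every estimator based on $x_1,\dots,x_t$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:low}.

\begin{remark}
Consider all problems satisfying our conditions with these $K,\gamma,\eta,B$, with $S\succeq I/2$ and $\|\nabla F(\theta_0)\|\le p$. For $t\ge\max(2B,p/\eta^2)$, the second terms in Theorem~\ref{thm:ref} are dominated by the first. The three rates in Table~\ref{tab} are then minimax over this class, uniformly in $p$, $\eta$ and $t$. When $\eta\asymp1/p$, Theorem~\ref{thm:it} also matches part (b) with $k=2$. So at this step size the iterates alone give the best rate available from any scheme with two gradient queries per sample.
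\end{remark}

\section{Discussion and Future Direction}\label{sec:disc}

The covariance of ROOT-SGD can be estimated at the parametric rate from its own trajectory. Access to gradients or Hessians improves only the dependence on $p$ and $\eta$. This is consistent with the slower minimax rate for ASGD. There the information about $A$ grows like the sum of the step sizes, which for ROOT-SGD is $\eta t$. The constant step size has a known cost: for a fixed problem, $\Sigma$ exceeds the efficient covariance $A^{-1}SA^{-1}$ by $O(\eta)$.

Several questions remain. Our optimality statements concern the Frobenius norm, and sharp operator-norm rates may need stronger tail conditions. We have not optimized the dependence on $K$, and we do not know whether the factor $1/\lambda$ or the second terms in Theorem~\ref{thm:ref} can be removed. A numerical comparison is also left for future work.

\appendix

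\section{Checking the Assumptions for Regression Models}\label{app:ex}

Let $f(\theta;x)=\ell(a^T\theta,b)+\mu\|\theta\|^2/2$ with $\mu\ge0$, and let primes denote derivatives of $\ell$ in its first argument. Suppose that $F$ is $\gamma$-strongly convex, and that
\[
1/\gamma,\quad\mu,\quad\sup|\ell''|,\quad\sup|\ell'''|,\quad\sup_{\|w\|=1}\E(w^Ta)^8,\quad\E\,\ell'(a^T\theta^*,b)^8
\]
are all at most $K_0$. Since $\E g=0$, we have $g=\ell'a-\E[\ell'a]$, with $\ell'$ evaluated at $(a^T\theta^*,b)$. Also,
\begin{align*}
|w^T\nabla^2f(\theta;x)w'|&\le K_0|w^Ta||a^Tw'|+\mu,\\
|w^T[\nabla^2f(\theta;x)-H]w'|&\le K_0|a^T(\theta-\theta^*)||w^Ta||a^Tw'|.
\end{align*}
H\"older's inequality gives Assumption~\ref{a3} and a bound on $L_1$, with constants depending only on $K_0$. Summing over coordinates shows that we can take $L_2^2\le Kp$ and $L_H^4\le Kp^2$. Hence \eqref{eq:step} and \eqref{eq:K} hold for $\eta\le c/p$ and $B=\lceil24/(\gamma\eta)\rceil$, with $c$ and $K$ depending only on $K_0$. This covers linear regression and ridge-penalized logistic regression with a well-conditioned Gaussian design.

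\section{Ancillary Lemmas and Proof for Theorem \ref{thm:it}}\label{app:it}

We couple $u_i$ to a linear chain, bound the errors of $\widehat G_t$ and $\widehat D_t$, and show that the inversion step is stable.

\subsection{Preliminaries}

Let $\E_i$ denote expectation given $x_1,\dots,x_i$. Put
\[
h=\gamma\eta,\qquad\sigma^4=\E\|g\|^4,\qquad R_0=\|\nabla F(\theta_0)\|,\qquad\kappa_i=\frac pi+\frac{R_0^2}{\eta^2i^2}.
\]
The assumptions give
\[
h\le\tfrac1{20},\quad \eta^2L_2^2\le\tfrac h{20},\quad \eta^4L_H^4\le\tfrac h{8000},\quad \sigma^2+L_H^2\lesssim p\lesssim\tfrac1\eta,\quad h\asymp\eta\asymp\tfrac1B.
\]
The sequence $i^2\kappa_i$ is increasing, so $\kappa_{i-1}\le4\kappa_i$. For $t\ge t_0$ we have $\eta t\gtrsim1$ and $\pi_i\le4i^2/t^3$. Hence
\begin{equation}\label{eq:weights}
\sum_i\pi_i^2\le\pi_t\le4/t,\qquad\av{\kappa_i}\le4\kappa_t\le8p/t.
\end{equation}

The difference quotients of $\delta(\cdot;x)$ are centered, bounded in $L^2$, and converge almost surely. By uniform integrability and Fatou's lemma,
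\begin{equation}\label{eq:hess}
\E\nabla^2f(\theta;x)=\nabla^2F(\theta),\qquad\E\|(\nabla^2f(\theta;x)-\nabla^2F(\theta))w\|^2\le L_2^2\|w\|^2.
\end{equation}
By Jensen's inequality, second-moment bounds that hold along the segment from $\theta_{i-2}$ to $\theta_{i-1}$ also hold for $\bar H_i$ under $\E_{i-1}$.

We use four elementary facts.

\medskip\noindent\textbf{(F1)} If $z$ is determined by $x_1,\dots,x_{i-1}$ and $\beta$ is square integrable, then
\[
\E_{i-1}\|(I-\eta\bar H_i)z+\beta\|^2\le(1-\tfrac h2)\|z\|^2+\tfrac1h\|\E_{i-1}\beta\|^2+2\E_{i-1}\|\beta-\E_{i-1}\beta\|^2.
\]
Indeed, the squared norm of the conditional mean is at most $((1-h)\|z\|+\|\E_{i-1}\beta\|)^2\le(1-h)\|z\|^2+\|\E_{i-1}\beta\|^2/h$. The conditional variance is at most $2\eta^2L_2^2\|z\|^2$ plus twice that of $\beta$.

\medskip\noindent\textbf{(F2)} Let $\alpha_i>0$ with $i^2\alpha_i$ nondecreasing. If $s_B\le4\alpha_B$ and $s_i\le(1-h/2)s_{i-1}+h\alpha_i$ for $i>B$, then $s_i\le4\alpha_i$ for all $i\ge B$. This follows by induction, since $\alpha_{i-1}\le(1+1/B)^2\alpha_i\le(1+h/4)\alpha_i$.

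\medskip\noindent\textbf{(F3)} For vectors $z_i,s_i$ and a matrix $M$, put $N=\av{z_iz_i^T}$ and $\rho^2=\av{\|s_i\|^2}$. Then
\[
\|\av{(z_i+s_i)(z_i+s_i)^T}-M\|_F\le2\|N-M\|_F+2\|M\|_2^{1/2}\rho+2\rho^2.
\]
To see this, expand the product and use $\|\av{z_is_i^T}\|_F\le\|N\|_2^{1/2}\rho\le(\|M\|_2^{1/2}+\|N-M\|_F^{1/2})\rho$.

\medskip\noindent\textbf{(F4)} Let $M,N$ be symmetric, with $Mw=xw$ and $Nw'=x'w'$. Then
\[
w^T(\phi(M)-\phi(N))w'=(\phi(x)-\phi(x'))\,w^Tw'.
\]
Summing squares over the two eigenbases shows that upper and lower Lipschitz bounds for $\phi$ carry over to the Frobenius norm.

\subsection{Lemmas}

For a fixed symmetric matrix $M$ and a fixed vector $y$, define
\[
\mathcal Q(M)=\E[(I-\eta H)M(I-\eta H)],\quad\mathcal H(M)=\E[HMH],\quad\mathcal C(y)=\E[Hyg^T+gy^TH].
\]
Let $\Pi$ be the orthogonal projection onto the range of $G$.

\begin{lemma}[Population quantities]\label{lem:pop}
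The inverse $\mathcal R=(\mathrm{Id}-\mathcal Q)^{-1}$ exists on symmetric matrices, and $\Gamma:=G/\eta=\mathcal R(S)\succeq0$. Moreover,
\[
\|\mathcal R(M)\|_*\le\|M\|_*/h,\quad\|\mathcal H(M)\|_F\lesssim\sqrt p\,\|M\|_*,\quad\|\mathcal C(y)\|_2\lesssim\|y\|,\quad\|G\|_2+\|D\|_2\lesssim1.
\]
Finally, $\Pi$ commutes with $A$, and $\lambda_{\min}(G)\ge\lambda_{\min}(S)/(2L_1)$.
\end{lemma}

\begin{proof}
For a unit vector $w$,
\[
\|\mathcal Q(ww^T)\|_*=\E\|(I-\eta H)w\|^2\le(1-h)^2+h/20\le1-h.
\]
Also $\|\mathcal H(ww^T)\|_2\le K$ by Assumption~\ref{a3}. The spectral decomposition of $M$ now gives the bounds on $\mathcal R=\sum_{j\ge0}\mathcal Q^j$ and on $\mathcal H$. The bound on $\mathcal C$ follows from the Cauchy--Schwarz inequality.

The equation for $\Lambda=\eta^2\Gamma$ in \eqref{eq:Sigma} says that $\Gamma=\mathcal Q(\Gamma)+S$. The map $\mathcal Q$ preserves the semidefinite order, and $\mathcal Q(I)\preceq(1-h)I$. Hence $0\preceq\Gamma\preceq\|S\|_2I/h$, which bounds $G$ and $D=AG+GA$.

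Since $\Gamma\succeq(I-\eta A)\Gamma(I-\eta A)$, the kernel of $\Gamma$ is invariant under $A$. So $\Pi$ commutes with $A$. If $Gw=\mu w$ with $\|w\|=1$, then $2\mu\,w^TAw=w^TDw\ge w^TSw$, which gives the last claim.
\end{proof}

The first bound in the next lemma is due to \citet{root}. We include a short proof for the range \eqref{eq:step}.

\begin{lemma}[Moments of the iterates]\label{lem:it}
For $i\ge B$,
\[
\E\|\theta_{i-1}-\theta^*\|^2\lesssim\kappa_i,\qquad\E\|u_i\|^2\lesssim\kappa_i/\eta^2+p/\eta,\qquad\E\|u_B\|^2\lesssim\kappa_B/\eta^2.
\]
\end{lemma}

\begin{proof}
Let $U_i=\E\|u_i\|^2$ and $m_i=\E\|\nabla F(\theta_{i-1})\|^2$. These are finite by induction. Assumptions \ref{a1} and \ref{a2} give $\E\|\delta(\theta;x)\|^2\le2\sigma^2+\|\nabla F(\theta)\|^2/(10h)$. By \eqref{eq:u} and (F1),
\begin{equation}\label{eq:U}
U_i\le(1-h/2)U_{i-1}+2m_i/h+4\sigma^2.
\end{equation}
The process $Z_i=u_i-i\nabla F(\theta_{i-1})$ is a martingale, because
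\[
\Delta Z_i=\delta(\theta_{i-1};x_i)+(i-1)[\delta(\theta_{i-1};x_i)-\delta(\theta_{i-2};x_i)].
\]
This formula also gives $\E\|\Delta Z_i\|^2\le4\sigma^2+m_i/h+hU_{i-1}/10$. Put $V_i=U_i+\E\|Z_i\|^2$. Then $i^2m_i\le2V_i$, and
\[
V_i\le V_{i-1}+\frac{3m_i}h+8\sigma^2\le V_{i-1}+\frac{6V_i}{hi^2}+8\sigma^2.
\]
As $Z_B=\sum_{j\le B}\delta(\theta_0;x_j)$, we have $V_B=B^2R_0^2+2\E\|Z_B\|^2\le3B^2R_0^2+4B\sigma^2$. Summing the recursion and using $\sum_{i>B}6/(hi^2)\le1/4$, we obtain
\[
\tfrac34\max_{B\le i\le n}V_i\le3B^2R_0^2+8n\sigma^2\lesssim n^2\kappa_n.
\]
Thus $m_n\lesssim\kappa_n$ and $U_B\lesssim B^2\kappa_B$. Strong convexity and $B\asymp1/\eta$ give the first and third claims. The second follows from \eqref{eq:U} and (F2).
\end{proof}

Define the linear chain and the coupling error by
\[
y_B=0,\qquad y_i=(I-\eta H_i)y_{i-1}+g_i,\qquad r_i=u_i-y_i.
\]
Then $y_i=(I-\eta A)y_{i-1}+\xi_i$, where $\xi_i=g_i-\eta\Xi_iy_{i-1}$ is a martingale difference.

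\begin{lemma}[Coupling]\label{lem:couple}
For $i\ge B$ we have $\E\|y_i\|^4\lesssim p^2/\eta^2$ and $\E\|r_i\|^2\lesssim\kappa_i/\eta^2$. For $i>B$ we have $\E\|\xi_i\|^4+\E\|\Delta y_i\|^4\lesssim p^2$ and $\E\|\Delta r_i\|^2\lesssim p\kappa_i$.
\end{lemma}

\begin{proof}
\textbf{For $y_i$:} We have
\[
\E_{i-1}\|\xi_i\|^2\le2\sigma^2+\tfrac h{10}\|y_{i-1}\|^2,\qquad\E_{i-1}\|\xi_i\|^4\le8\sigma^4+\tfrac h{60}\|y_{i-1}\|^4.
\]
For fixed $z$ and centered $\xi$, expanding the square gives $\E\|z+\xi\|^4\le\|z\|^4+8\|z\|^2\E\|\xi\|^2+3\E\|\xi\|^4$. Using $(1-h)^4\le1-3h$, we get
\begin{align}
\E_{i-1}\|y_i\|^2&\le(1-h)\|y_{i-1}\|^2+2\sigma^2,\label{eq:y2}\\
\E_{i-1}\|y_i\|^4&\le(1-2h)\|y_{i-1}\|^4+16\sigma^2\|y_{i-1}\|^2+24\sigma^4\le(1-h)\|y_{i-1}\|^4+88\sigma^4/h.\nonumber
\end{align}
So $\E\|y_i\|^4\le88\sigma^4/h^2$. Both $\xi_i$ and $\Delta y_i=g_i-\eta H_iy_{i-1}$ then have fourth moment $\lesssim\sigma^4+\eta^4L_H^4p^2/\eta^2\lesssim p^2$.

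\textbf{For a mixed moment:} The assumptions give no fourth moment for $\theta_i$. We use instead that $\theta_i$ moves slowly. Let
\[
\psi_i=\min(\|\theta_i-\theta^*\|^2,1),\qquad\bar\psi_i=\max(\psi_i,\psi_{i-1}),\qquad q_i=\E[\bar\psi_i\|y_i\|^2].
\]
The function $\min(x^2,1)$ is $2$-Lipschitz, so $\bar\psi_i\le\psi_{i-1}+2\eta\|u_i\|/i$. By \eqref{eq:y2}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:it},
\begin{align*}
q_i&\le(1-h)q_{i-1}+2\sigma^2\E\psi_{i-1}+\frac{2\eta}i\big(\E\|u_i\|^2\,\E\|y_i\|^4\big)^{1/2}\\
&\le(1-h)q_{i-1}+Cp\kappa_i+\frac C\eta\cdot\frac pi\big(\sqrt{\kappa_i}+\sqrt{\eta p}\big).
\end{align*}
We have $p/i\le\kappa_i$ and $p/i\le p/B\lesssim1$, so also $p/i\lesssim\sqrt{\kappa_i}$. The last two terms are therefore $\lesssim\kappa_i/\eta$. Since $q_B=0$, (F2) gives $q_i\lesssim\kappa_i/\eta^2$.

\textbf{For $r_i$:} By \eqref{eq:u}, $r_i=(I-\eta\bar H_i)r_{i-1}+\beta_i$, where
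\[
\beta_i=\nabla f(\theta_{i-1};x_i)-g_i-\eta(\bar H_i-H_i)y_{i-1}.
\]
The last two bounds of Assumption~\ref{a3} give $\E(w^T[\nabla^2f(\theta;x)-H]w')^2\le4K\min(\|\theta-\theta^*\|^2,1)$. The third also gives $\E(w^T[\nabla f(\theta;x)-g])^2\le K\|\theta-\theta^*\|^2$. Hence
\[
\sup_{\|w\|=1}\E_{i-1}(w^T\beta_i)^2\lesssim\|\theta_{i-1}-\theta^*\|^2+\eta^2\bar\psi_{i-1}\|y_{i-1}\|^2.
\]
The right side has expectation $\lesssim\kappa_i$. It follows that $\E\|\E_{i-1}\beta_i\|^2\lesssim\kappa_i$ and $\E\|\beta_i\|^2\lesssim p\kappa_i$. By (F1),
\[
\E\|r_i\|^2\le(1-h/2)\E\|r_{i-1}\|^2+C\kappa_i/\eta.
\]
As $r_B=u_B$, Lemma~\ref{lem:it} and (F2) give $\E\|r_i\|^2\lesssim\kappa_i/\eta^2$. Finally, $\Delta r_i=\beta_i-\eta\bar H_ir_{i-1}$ and $\E_{i-1}\|\bar H_ir_{i-1}\|^2\le Kp\|r_{i-1}\|^2$, so $\E\|\Delta r_i\|^2\lesssim p\kappa_i$.
\end{proof}

\begin{lemma}[The two moment matrices]\label{lem:mom}
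Let $t\ge t_0$. There are nonnegative random variables $\zeta_1,\zeta_2$ with
\[
\|\widehat G_t-G\|_F\le\zeta_1+\zeta_2,\qquad\E\zeta_1^2\lesssim\frac{p^2}{\eta t},\qquad\E\zeta_2\lesssim\frac p{\eta t}.
\]
Moreover, $\E\|\widehat D_t-D\|_F\lesssim p/\sqrt t+p^2/t$.
\end{lemma}

\begin{proof}
Put $X_i=y_iy_i^T$, $Y=\av{X_{i-1}}$ and $\bar y=\av{y_{i-1}}$. Summation by parts writes any $\av{\Delta z_i}$ as a linear combination of $z_B,\dots,z_t$ whose coefficients have absolute sum $2\pi_t\le8/t$. We apply this to $\eta A\bar y=\av{\xi_i}-\av{\Delta y_i}$. By orthogonality of martingale differences, \eqref{eq:weights} and Lemma~\ref{lem:couple},
\begin{equation}\label{eq:ybar}
\eta^2\E\|\bar y\|^2\lesssim\frac pt+\frac p{\eta t^2}\lesssim\frac pt.
\end{equation}

Next, $\E_{i-1}X_i=\mathcal Q(X_{i-1})+S-\eta\mathcal C(y_{i-1})$. With $N_i=\Delta X_i-\E_{i-1}\Delta X_i$, averaging gives
\[
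Y-\Gamma=\mathcal R\big(\av{N_i}-\av{\Delta X_i}-\eta\mathcal C(\bar y)\big).
\]
Note that $\|\Delta X_i\|_*\le\|\Delta y_i\|(\|y_i\|+\|y_{i-1}\|)$. Lemmas \ref{lem:pop} and \ref{lem:couple}, summation by parts and \eqref{eq:ybar} give
\[
\E\|\Delta X_i\|_*^2\lesssim\frac{p^2}\eta,\qquad\E\|\av{\Delta X_i}\|_*^2\lesssim\frac{p^2}{\eta^2t^2},\qquad\E\|\eta\mathcal C(\bar y)\|_*^2\lesssim\frac{p^3}t.
\]
The last two quantities are $\lesssim p^2/(\eta t)$.

Let $\mathcal L$ be a fixed linear map with $\|\mathcal L(M)\|_F\le\alpha\|M\|_*$ for symmetric $M$. Conditional centering reduces second moments in the Frobenius norm, so
\[
\E\|\av{\mathcal L\mathcal R(N_i)}\|_F^2\le\sum_i\pi_i^2\,\E\|\mathcal L\mathcal R(\Delta X_i)\|_F^2\lesssim\frac{\alpha^2}{\eta^2}\cdot\frac{p^2}{\eta t}.
\]
Adding the other two terms, we get $\E\|\mathcal L(Y-\Gamma)\|_F^2\lesssim\alpha^2p^2/(\eta^3t)$. We apply this to $\mathcal L=\eta\,\mathrm{Id}$ with $\alpha=\eta$, and to $\mathcal L=\eta^2\mathcal H$ with $\alpha\lesssim\eta^2\sqrt p\lesssim\eta^{3/2}$. This gives
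\begin{equation}\label{eq:Y}
\E\|\eta Y-G\|_F^2\lesssim\frac{p^2}{\eta t},\qquad\E\|\eta^2\mathcal H(Y-\Gamma)\|_F^2\lesssim\frac{p^2}t.
\end{equation}

Since $D=S+\eta^2\mathcal H(\Gamma)$, we have
\[
\av{\E_{i-1}\Delta y_i\Delta y_i^T}-D=\eta^2\mathcal H(Y-\Gamma)-\eta\mathcal C(\bar y).
\]
The martingale part of $\av{\Delta y_i\Delta y_i^T}$ has second moment at most $\sum_i\pi_i^2\E\|\Delta y_i\|^4\lesssim p^2/t$. With \eqref{eq:ybar}, \eqref{eq:Y} and $\|\mathcal C(y)\|_F\lesssim\sqrt p\|y\|$, we obtain
\[
\E\|\av{\Delta y_i\Delta y_i^T}-D\|_F^2\lesssim p^2/t.
\]

It remains to pass from $y_i$ to $u_i$ by (F3). First take $z_i=\sqrt\eta\,y_{i-1}$, $s_i=\sqrt\eta\,r_{i-1}$ and $M=G$. Lemma~\ref{lem:couple} and \eqref{eq:weights} give $\E\rho^2\lesssim p/(\eta t)$. The first claim follows with $\zeta_1=2\|\eta Y-G\|_F+2\|G\|_2^{1/2}\rho$ and $\zeta_2=2\rho^2$. Then take $z_i=\Delta y_i$, $s_i=\Delta r_i$ and $M=D$. Now $\E\rho^2\lesssim p^2/t$, which gives the second claim.
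\end{proof}

\begin{lemma}[Stability of the inversion]\label{lem:inv}
Let $M\succeq0$, let $N$ be symmetric, and put
\[
W=\tau(\Lyap(M,N))^{-1},\qquad\varrho=\|N-AM-MA\|_F,\qquad\zeta=\|M-G\|_F.
\]
Then $\|(W-A^{-1})\Pi\|_F\lesssim(\varrho+\zeta)/\lambda$. If $G\succ0$ and $\zeta\le\lambda/2$, the bound holds without $\zeta$.
\end{lemma}

\begin{proof}
We may assume $G\ne0$. Let $\widehat A=\Lyap(M,N)$ and $X=\widehat A-A$. In an eigenbasis of $M$,
\[
(XM)_{jl}=\frac{\mu_l}{\mu_j+\mu_l}(N-AM-MA)_{jl}
\]
if $\mu_j+\mu_l>0$, and $(XM)_{jl}=0$ otherwise. So $\|XM\|_F\le\varrho$.

We have $\|W\|_2\le1/\gamma$ and $\|W\widehat A\|_2\le1$, hence $\|WX\|_2\le1+L_1/\gamma$. Writing $G=M+(G-M)$ gives
\[
\lambda\|WX\Pi\|_F\le\|WXG\|_F\le\varrho/\gamma+(1+L_1/\gamma)\zeta.
\]
If $G\succ0$ and $\zeta\le\lambda/2$, then $M\succeq\lambda I/2$, and we get directly $\|WX\|_F\le2\varrho/(\gamma\lambda)$.

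By Lemma~\ref{lem:pop}, the range of $\Pi$ has an orthonormal basis of eigenvectors of $A$. Let $w'$ be one of them, with eigenvalue $x'\ge\gamma$, and let $\widehat Aw=xw$. Since $\tau$ is $1$-Lipschitz and $\tau(x')=x'$,
\[
|w^T(W-A^{-1})w'|=\frac{|\tau(x)-x'|}{\tau(x)x'}|w^Tw'|\le\frac{|x-x'|}{\gamma\,\tau(x)}|w^Tw'|=\frac{|w^TWXw'|}\gamma.
\]
Summing squares gives $\|(W-A^{-1})\Pi\|_F\le\|WX\Pi\|_F/\gamma$.
\end{proof}

\subsection{Proof for Theorem \ref{thm:it}}

\begin{proof}
For $\widetilde A\succeq\gamma I$ and symmetric $\widetilde G$, write
\[
\widetilde A^{-1}\widetilde G-A^{-1}G=\widetilde A^{-1}(\widetilde G-G)+(\widetilde A^{-1}-A^{-1})\Pi G.
\]
Since $\|G\|_2\lesssim1$, this gives
\begin{equation}\label{eq:Psi}
\|\Psi(\widetilde A,\widetilde G)-\Sigma\|_F\lesssim\|\widetilde G-G\|_F+\|(\widetilde A^{-1}-A^{-1})\Pi\|_F.
\end{equation}
Apply Lemma~\ref{lem:inv} with $M=\widehat G_t$ and $N=\widehat D_t$. By \eqref{eq:key}, $\varrho\le\|\widehat D_t-D\|_F+2L_1\|\widehat G_t-G\|_F$. So on every sample path,
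\[
\|\widehat\Sigma_t-\Sigma\|_F\lesssim(1+1/\lambda)\big(\|\widehat G_t-G\|_F+\|\widehat D_t-D\|_F\big).
\]
Take expectations and use Lemma~\ref{lem:mom}, together with $p^2/t\lesssim p/(\eta t)\lesssim p/\sqrt{\eta t}$ and $\eta\lesssim1$. The lower bound on $\lambda$ is in Lemma~\ref{lem:pop}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By Theorem~\ref{thm:it} and Slutsky's theorem, it suffices to check that the limit law of \citet{root} holds on the whole range \eqref{eq:step}. The martingale in Lemma~\ref{lem:it} has increments
\[
\Delta Z_i=u_i-\E_{i-1}u_i=\xi_i+(\Delta r_i-\E_{i-1}\Delta r_i).
\]
By Lemma~\ref{lem:couple}, the sum of the terms in parentheses has second moment $O(\log t)$, and the $\xi_i$ have bounded fourth moments.

The proofs of \eqref{eq:ybar} and \eqref{eq:Y} also apply to equal weights. With those weights,
\[
\av{\E_{i-1}\xi_i\xi_i^T}=S-\eta\mathcal C(\bar y)+\eta^2(\mathcal H(Y)-AYA)\to S+\E[\Xi\Lambda\Xi]=A\Sigma A
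\]
in probability. Convergence of the conditional covariances and bounded fourth moments imply $Z_t/\sqrt t\stackrel d\to\mathcal N(0,A\Sigma A)$, by the martingale central limit theorem \citep[Corollary 3.1]{hh}. Finally, $\sqrt t\,\nabla F(\theta_{t-1})=(u_t-Z_t)/\sqrt t$ and $\nabla F(\theta)=A(\theta-\theta^*)+O(\|\theta-\theta^*\|^2)$. Lemma~\ref{lem:it} makes both remainders negligible.
\end{proof}

\section{Proof for Theorem \ref{thm:ref}}\label{app:ref}

\begin{proof}
Let $\widetilde A\succeq\gamma I$, $W=\widetilde A^{-1}$ and $\widetilde G=\Lyap(\widetilde A,\widehat D_t)$. By \eqref{eq:key},
\[
\widetilde A(\widetilde G-G)+(\widetilde G-G)\widetilde A=\widehat D_t-D-(\widetilde A-A)G-G(\widetilde A-A).
\]
Solving entrywise in an eigenbasis of $\widetilde A$ gives
\[
\|\widetilde G-G\|_F\le\|\widehat D_t-D\|_F/(2\gamma)+2\|W(\widetilde A-A)G\|_F.
\]
Here $W(\widetilde A-A)=(A^{-1}-W)A$. By \eqref{eq:Psi} and Lemma~\ref{lem:mom}, both estimators therefore satisfy
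\begin{equation}\label{eq:red}
\E\|\widehat\Sigma_t^\bullet-\Sigma\|_F\lesssim\frac p{\sqrt t}+\frac{p^2}t+\E\|(\widetilde A_t^\bullet)^{-1}-A^{-1}\|_F.
\end{equation}
Let $\varepsilon_i=\max(\|\theta_{i-1}-\theta^*\|,\|\theta_{i-2}-\theta^*\|)$. Then $\E\varepsilon_i^2\lesssim\kappa_i$ by Lemma~\ref{lem:it}. For either choice of $J_i$, Assumption~\ref{a3} and \eqref{eq:hess} give $\|\E_{i-1}J_i-A\|_2\lesssim\varepsilon_i$.

\textbf{For (a):} Here $\Pi=I$ and $\lambda\gtrsim1$. Apply Lemma~\ref{lem:inv} with $M=\widehat G_t$ and $N=\eta\av{d_iu_{i-1}^T+u_{i-1}d_i^T}$. Then $\varrho\le2\eta\|\av{O_i}\|_F$, where $O_i=(\bar H_i-A)u_{i-1}u_{i-1}^T$ satisfies
\[
\E_{i-1}\|O_i\|_F^2\lesssim p\|u_{i-1}\|^4,\qquad\|\E_{i-1}O_i\|_F\lesssim\varepsilon_i\|u_{i-1}\|^2.
\]
Let $\iota_i$ be the indicator of $\|r_{i-1}\|\le\|y_{i-1}\|$, which is determined by the past. If $\iota_i=0$, then $\|u_{i-1}\|\le2\|r_{i-1}\|$. So Lemma~\ref{lem:couple} and \eqref{eq:weights} give
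\[
\eta\E\|\av{(1-\iota_i)O_i}\|_F\lesssim\eta\sqrt p\,\av{\E\|r_{i-1}\|^2}\lesssim\frac{p^{3/2}}{\eta t}.
\]
If $\iota_i=1$, then $\|u_{i-1}\|\le2\|y_{i-1}\|$. Splitting $\iota_iO_i$ into a martingale difference and its conditional mean gives
\[
\eta\E\|\av{\iota_iO_i}\|_F\lesssim\eta\Big(\sqrt{p/t}+\av{\kappa_i}^{1/2}\Big)\sup_i(\E\|y_i\|^4)^{1/2}\lesssim\frac{p^{3/2}}{\sqrt t}.
\]
By Lemma~\ref{lem:inv},
\[
\|(\widetilde A_t^{\rm gr})^{-1}-A^{-1}\|_F\lesssim\varrho+\zeta\,\mathbf 1\{\zeta>\lambda/2\}\le\varrho+8\zeta_1^2/\lambda+2\zeta_2.
\]
The last step uses $\zeta\le2\max(\zeta_1,\zeta_2)$. Lemma~\ref{lem:mom} bounds the expectation of the last two terms by $Cp^2/(\eta t)$. Now \eqref{eq:red} proves (a).

\textbf{For (b):} The function $1/\tau$ is $\gamma^{-2}$-Lipschitz and $\tau(A)=A$. By (F4), it suffices to bound $\E\|\av{J_i}-A\|_F$. Since $\E\|J_i\|_F^2\le Kp^2$, the martingale part contributes $\lesssim p/\sqrt t$. The conditional means contribute $\lesssim\sqrt p\,\av{\E\varepsilon_i}\lesssim p/\sqrt t$. Now \eqref{eq:red} proves (b).
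\end{proof}

\section{Proof for Theorem \ref{thm:lower}}\label{app:low}

We use Assouad's method \citep[Chapter 2]{tsy}. Part (a) follows the idea of \citet{nh} of perturbing the curvature of a quadratic. Part (b) uses a Gaussian conditioning argument of the type in \citet{ser}. All constants in this appendix are absolute, and $c_0$ is sufficiently small.

\begin{proof}
Gaussian moment bounds give Assumptions \ref{a1}--\ref{a3} with an absolute $K$, with $L_1=3/2$ and $L_2^2+L_H^2\lesssim p$. So \eqref{eq:step} and \eqref{eq:K} hold. We have $S=I$ in (I) and (II), and $S=A$ in (III). Direct computation gives, for symmetric $M$ and any vector $z$,
\begin{equation}\label{eq:basis}
\sum_\nu T_\nu MT_\nu=\frac{\tr(M)I+M}2,\qquad\frac1{n_p}\sum_\nu\|T_\nu z\|^2=\frac{\|z\|^2}p.
\end{equation}

\textbf{Separation of the targets.} In the three families, $\mathcal H(M)$ equals
\[
AMA,\qquad AMA+\tfrac12(\tr(M)I+M),\qquad2AMA+\tr(AM)A,
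\]
respectively. Substitution shows that the unique solution of $AG+GA=S+\eta\mathcal H(G)$ is $G=s(A)\varphi(A)$, where $s(A)=(1-\eta\tr\chi(A))^{-1}$ and
\[
\begin{array}{lll}
\text{(I)}&\varphi(x)=(2x-\eta x^2)^{-1},&\chi(x)=0,\\
\text{(II)}&\varphi(x)=(2x-\eta x^2-\eta/2)^{-1},&\chi(x)=\varphi(x)/2,\\
\text{(III)}&\varphi(x)=(2-2\eta x)^{-1},&\chi(x)=x\varphi(x).
\end{array}
\]
Thus $\Sigma(A)=s(A)\phi(A)$ with $\phi(x)=(2/x-\eta)\varphi(x)$.

As $\eta\to0$, $\phi$ converges in $C^1[1/2,3/2]$ to $x^{-2}$ or to $x^{-1}$. For small $c_0$ we therefore have $\phi'\le-1/3$ on this interval, $\chi\ge0$, and $\phi,\chi,\chi'$ bounded. Hence $1\le s(A)\le2$, and (F4) gives $|s(A)-s(A')|\le C\eta\sqrt p\|A-A'\|_F$. Using (F4) again and $\|\phi(A')\|_F\le C\sqrt p$, we obtain, for $A,A'\in\mathcal A$,
\begin{equation}\label{eq:sep}
\|\Sigma(A)-\Sigma(A')\|_F\ge(\tfrac13-C\eta p)\|A-A'\|_F\ge\tfrac14\|A-A'\|_F.
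\end{equation}

\textbf{Reduction to testing.} Let $0<\varepsilon\le1/(2p)$. For $\omega\in\{\pm1\}^{n_p}$, put $A_\omega=I+\varepsilon\sum_\nu\omega_\nu T_\nu\in\mathcal A$. Let $P_\omega$ be the law of the observations, and let $\omega^\nu$ be $\omega$ with coordinate $\nu$ flipped. Define
\[
\mathcal I=\max_\omega\frac1{n_p}\sum_\nu\KL(P_\omega,P_{\omega^\nu}).
\]
Given $\widehat\Sigma$, let $\widehat\omega$ minimize $\|\widehat\Sigma-\Sigma(A_{\widehat\omega})\|_F$, and let $d$ be its Hamming distance to $\omega$. By \eqref{eq:sep} and the triangle inequality,
\[
\|\widehat\Sigma-\Sigma(A_\omega)\|_F\ge\frac{\varepsilon\sqrt d}4\ge\frac{\varepsilon d}{4\sqrt{n_p}}.
\]
Suppose $\mathcal I\le1/2$. By the inequalities of Pinsker and Jensen, the total variation distance between $P_\omega$ and $P_{\omega^\nu}$ is at most $1/2$ on average over $(\omega,\nu)$. The two error probabilities of any test sum to at least one minus this distance. So $\E d\ge n_p/4$ when $\omega$ is uniform, and the maximal risk is at least
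\[
\varepsilon\sqrt{n_p}/16\ge\varepsilon p/23.
\]
It remains to bound $\mathcal I$ in each case.

\textbf{For (a):} Observing the iterates is equivalent to observing $u_B,\dots,u_t$. The law of $u_B$ is $\mathcal N(0,BI)$ for every $\omega$. By \eqref{eq:u}, given the past,
\[
u_i\sim\mathcal N(u_{i-1}+A_\omega z_i,I),\qquad z_i=\theta_{i-1}-\eta u_{i-1}.
\]
Lemma~\ref{lem:it} with $R_0=0$ gives $\E\|z_i\|^2\lesssim p/i+\eta p\lesssim\eta p$. By the chain rule and \eqref{eq:basis},
\[
\mathcal I=\max_\omega\frac{2\varepsilon^2}p\sum_{i=B+1}^t\E_\omega\|z_i\|^2\lesssim\varepsilon^2\eta t.
\]

\textbf{For (b):} Reveal all the $g_i$ and the random seed of the procedure. Their law does not depend on $\omega$. A gradient query is then a product of some $H_i$ with a chosen vector. By linearity, we may assume that the vectors applied to the same $H_i$ are orthonormal.

Consider a query $w$ to $H_i$. Let $Q$ project onto the orthogonal complement of the earlier queries to $H_i$, so that $Qw=w$. By symmetry of $H_i$, the earlier answers determine $(I-Q)H_iw$. They are linear functionals of $H_i$ that vanish on the space $\{M=M^T:M=QMQ\}$. Orthogonal components of a standard Gaussian vector are independent. By induction on the queries, $Q\Xi_iQ$ is therefore still standard Gaussian on that space, given the past. The new information is thus
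\[
QH_iw\sim\mathcal N\big(QA_\omega w,\ (Q+ww^T)/2\big).
\]
Its contribution to $\KL(P_\omega,P_{\omega^\nu})$ is at most $4\varepsilon^2\E_\omega\|T_\nu w\|^2$. There are at most $kt$ queries, so \eqref{eq:basis} gives $\mathcal I\le4\varepsilon^2kt/p$.

\textbf{For (c):} Only the law of $a$ depends on $A$. For $A,A'\in\mathcal A$, the eigenvalues $\mu_j$ of $A'^{-1/2}AA'^{-1/2}$ lie in $[1/3,3]$. Hence
\[
\KL(\mathcal N(0,A),\mathcal N(0,A'))=\tfrac12\sum_j(\mu_j-1-\log\mu_j)\lesssim\|A-A'\|_F^2,
\]
and so $\mathcal I\lesssim\varepsilon^2t$.

In the three cases, take $\varepsilon$ to be the minimum of $1/(2p)$ and a small constant times $(\eta t)^{-1/2}$, $(p/(kt))^{1/2}$ and $t^{-1/2}$, respectively. Then $\mathcal I\le1/2$, and the bound $\varepsilon p/23$ proves the theorem.
\end{proof}

\end{document}
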